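# THE PRICE OF ONE-SIDED LINK FAILURES IN MULTI-AGENT DISTRIBUTED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized methods for distributed optimization often assume that a link fails in both directions at once, so that every sender knows who has heard it. In this paper, we show that removing this assumption can slow down every algorithm exponentially. We consider $N$ agents that broadcast $O(\log N)$ bits per slot and must solve a scalar quadratic problem with one coupling constraint to accuracy $N^{-3}$. On an explicit network with known, time-independent failure statistics, $O(\log N)$ slots suffice when failures are symmetric. If any fixed positive fraction of the deliveries is one-sided, the optimal number of slots becomes $N^{1/2+o(1)}$, although the flooding time is unchanged. On a similar network, a fraction $N^{-a}$ with $a<1$ already forces polynomial time. When the two directions of a link fail independently, we show that the delay recurs for every further packet of precision, and we determine the optimal time on two-tier networks up to logarithmic factors. The lower bounds cover arbitrary nonlinear and randomized algorithms. They apply to networks in which a small set of agents separates many others.

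***Index Terms*—** Distributed optimization, multi-agent network, link failures, acknowledgments, lower bounds

## 1. INTRODUCTION

Many resource allocation and learning tasks over networks take the form

$$(\mathsf P)\qquad \min_{x_1,\dots,x_N}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N \mathbf E_ix_i=q\in\mathbb R^M,$$

where the convex cost $\phi_i$ and the matrix $\mathbf E_i$ are known only to agent $i$. Building on [2, 3], Chang [1] proposed a randomized dual consensus ADMM (DC-ADMM) that solves $(\mathsf P)$ with randomly ON/OFF agents and failing links. A footnote in [1] postulates that the two ends of a link always agree on whether an exchange succeeded. Accelerated gossip methods such as [4] also rely on two-way exchanges. Since acknowledgments can be lost, such agreement is never perfect.

Several works address this issue. Unnoticed losses bias the plain push-sum method [5], but running sums [6, 7] and the relaxed ADMM of [8] converge exactly without acknowledgments. Agreement is therefore unnecessary for convergence. Whether it is necessary for *fast* convergence is a different question. The lower bounds of [9, 10] do not answer it, since they concern reliable links and algorithms with a span restriction. Cut-set bounds such as [11] measure how much data the links can carry, which is not the obstruction found here.

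The closest results that we know come from distributed computing. Kuhn and Oshman [12] showed that counting with short messages can take polynomial time in directed networks of diameter two. Chen, Yu, Zhao and Gibbons [13] showed that crashes can raise the communication cost of a sum exponentially. In those works, an adversary chooses a hidden topology or a failure pattern. In the model of [1], the graph is fixed and failures are redrawn independently in every slot, so retransmission defeats each of them.

In this paper, we prove that agreement matters even in this benign model. Let $\delta$ be the probability that a link fails in one direction, given that it works in the other. Flooding uses only one direction of each link in a slot, so its speed does not depend on $\delta$. For agents that broadcast $b$ bits per slot, we obtain three results.

- **Any $\delta>0$.** Theorem 1 bounds the running time of every algorithm on networks with a small separator. It gives the jump from $O(\log N)$ to $N^{1/2+o(1)}$ slots. It also shows that the tolerable value of $\delta$ on the family in Corollary 1 is only $N^{-1+o(1)}$.
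- **Independent directions.** Theorem 2 shows that the delay grows in proportion to the number of packets needed to describe the solution. Coding over long blocks cannot amortize it.
- **Matching algorithms.** On two-tier networks, Theorem 3 determines the optimal time up to logarithmic factors, both for symmetric failures and for independent directions.

The proof of Theorem 1 applies the information complexity method [14] to the link states, together with an inequality of Jayram [15] that was used for distributed estimation in [16]. Theorem 2 needs a further tool, Lemma 3, which uses a sequential coupling in the style of Marton [17].

## 2. NETWORK MODEL AND ASSUMPTIONS

The agents form an undirected graph $\mathcal G=\{\mathcal V,\mathcal E\}$ with $|\mathcal V|=N$. In each slot, agent $i$ is ON with probability $\alpha_i$. Each edge $\{i,j\}$ carries two bits $W_{ij},W_{ji}$ with

$$\Pr(W_{ij}=1)=\Pr(W_{ji}=1)=\gamma_{ij},\qquad \Pr(W_{ji}=0\mid W_{ij}=1)=\delta_{ij}.$$

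Different agents, edges and slots are independent. The model of [1] is the case $\delta_{ij}=0$. The two directions are independent when $\delta_{ij}=1-\gamma_{ij}$.

In each slot, every agent chooses one message from an alphabet of size $2^b$, where $b\ge8$. Agent $j$ receives the message of $i$, together with the sender's identity, if both agents are ON and $W_{ij}=1$. Thus $b$ counts everything that an agent transmits in a slot, including any acknowledgments.

An *algorithm* is any rule that computes each agent's messages and output from its *view*. The view consists of the agent's data, its own ON/OFF history, the messages received so far, and private and shared coins. The graph and all probabilities are known. Memory and computation are unlimited.

We use only the following perfectly conditioned instances of $(\mathsf P)$:

$$\min\ \sum_{i=1}^N\tfrac12\|x_i-a_i\|_2^2\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=0,\qquad a_i\in[0,1]^M. \tag{1}$$

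The solution is $x_i^\star=a_i-\frac1N\sum_ja_j$. An algorithm is *$\varepsilon$-accurate at agent $o$* if, for all data, its output satisfies $\|x_o-x_o^\star\|_\infty\le\varepsilon$ with probability at least $1/2$.

**Assumption 1** *There are a set $\mathcal H$ of $K$ agents, called hubs, and $n\ge2$ disjoint groups $\mathcal V_1,\dots,\mathcal V_n\subseteq\mathcal V\setminus\mathcal H$ such that* **(a)** *$g\le|\mathcal V_j|\le2g$ for some integer $g\geq1$;* **(b)** *every edge leaving a group ends in $\mathcal H$ and has success probability $\gamma_{vh}\le\beta\le1/4$.*

On these edges, the direction toward the hub is the *uplink* and the other direction is the *downlink*. The rest of the network and the probabilities $\alpha_i$ are arbitrary. Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. REVIEW OF DC-ADMM AND INFORMATION INEQUALITIES

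Let us first recall where [1] uses symmetry. Agent $i$ keeps a price $y_i$ and a multiplier $p_i$. When link $\{i,j\}$ is active, a multiple of $y_i-y_j$ is added to $p_i$ and subtracted from $p_j$. This preserves $\sum_ip_i=0$. At a consensus fixed point one has $p_i=\mathbf E_ix_i-q/N$, so this invariant is exactly the coupling constraint. A single one-sided update can destroy it. Our results bound the cost of every possible remedy.

We measure information in nats. Write $\mathrm{KL}$ for relative entropy, $\mathrm{TV}$ for total variation distance, and $\rho(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$ for squared Hellinger distance. We use the standard inequalities

$$\mathrm{TV}(P,Q)^2\le2\rho(P,Q)\le \mathrm{KL}(P\|Q), \tag{2}$$

$$\mathrm{KL}(P\|Q)\ge P(A)\ln\frac1{Q(A)}-\ln2\quad\text{for every event }A. \tag{3}$$

If $S_1,\dots,S_n$ are independent given $Y$, then

$$\sum_jI(S_j;\Pi\mid Y)\le I(S_1,\dots,S_n;\Pi\mid Y)\le H(\Pi). \tag{4}$$

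The next lemma and its proof are due to Jayram [15]. We include them in the form needed here.

**Lemma 1** *Let $P$ be a distribution on a finite set, and let $r_1,\dots,r_K$ be nonnegative functions. Suppose that $P_A=P\prod_{h\in A}r_h$ is a distribution for every $A\subseteq[K]$. Then*
$$\rho(P,P_{[K]})\le4\sum_{h}\rho(P,P_{\{h\}}).$$

*Proof.* By adding functions equal to $1$, assume that $K$ is a power of two. Put $v_A=\sqrt{P_A}-\sqrt P$. Then $\|v_A\|^2=2\rho(P,P_A)$. For disjoint $A,A'$ we have $P_AP_{A'}=PP_{A\cup A'}$, and hence $\|v_A-v_{A'}\|^2=2\rho(P,P_{A\cup A'})$.

Let $\rho_s$ be the average of $\rho(P,P_A)$ over sets of size $s$. Any $t$ vectors satisfy $\sum_{i<i'}\|v_i-v_{i'}\|^2\le t\sum_i\|v_i\|^2$. Apply this to a uniformly random partition of $[K]$ into $t=K/s$ sets of size $s$. Taking expectations gives $\rho_{2s}\le\frac{2t}{t-1}\rho_s$. Therefore
$$\rho_K\le K\rho_1\prod_{i\ge1}(1-2^{-i})^{-1}\le4K\rho_1.\qquad\square$$

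## 4. LOWER BOUNDS FOR ALL ALGORITHMS

**Theorem 1** *Suppose that Assumption 1 holds and that $\delta_{vh}\ge\delta>0$ on every edge between a group and a hub. Let $\varepsilon\le g/(768N)$. If an algorithm is $\varepsilon$-accurate at some agent after $k$ slots, then for every integer $s\ge0$,*

$$k\ \ge\ \min\left\{\frac{K^{-1/(s+1)}}{32\,g\beta},\ \frac{\delta^s\,n}{200\,Kb}\right\}.$$

*This remains true if the agents outside $\mathcal H$ may send messages of unlimited length.*

**Theorem 2** *Suppose that Assumption 1 holds and that the two directions of every edge between a group and a hub are independent. Let $\varepsilon\le g/(768N)$. If an algorithm is $\varepsilon$-accurate at some agent after $k$ slots, then*

$$k\ \ge\ c\left\lceil\frac Mb\log_2\frac g{\varepsilon N}\right\rceil\min\left\{\frac1{g\beta},\ \frac n{Kb\ln(3K)}\right\}.$$

Both proofs rest on the same idea. The hubs transmit too few bits to reveal much about which packets they received from a typical group. The outcome must then resemble that of a run in which all or most of this group's packets reached no hub.

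### 4.1. Common setup

Fix an algorithm that is $\varepsilon$-accurate at agent $o$ after $k$ slots. Let $R=\lfloor g/(3\varepsilon N)\rfloor\ge256$. Draw $X_1,\dots,X_n$ independently and uniformly from $\{0,1/R,\dots,(R-1)/R\}^M$. Set $a_i=X_j$ for $i\in\mathcal V_j$, and $a_i=0$ for all other agents. Each $X_j$ takes $2^D$ values, where

$$D=M\log_2R\ge\max\left\{8,\ \frac M2\log_2\frac g{\varepsilon N}\right\}. \tag{5}$$

Call a run *successful* if $\|x_o-x_o^\star\|_\infty\le\varepsilon$. We use three kinds of random variables.

- $S_{jh}$ lists the uplink bits from $\mathcal V_j$ to hub $h$ in all $k$ slots, and $S_j=(S_{jh})_{h\in\mathcal H}$.
- $Y$ contains all remaining randomness: the data, the coins, the ON/OFF states and all other link bits, including the downlinks.
- $\Pi$ lists all messages of the hubs, followed by one bit that indicates success.

Given $Y$, the uplink bits are independent. Let $U_j$ be the set of pairs $(v,t)\in\mathcal V_j\times[k]$ such that some uplink bit of $v$ equals $1$ in slot $t$.

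**Lemma 2** **(a)** *For each $j$ there are nonnegative functions $f_h$, which do not depend on the law of $S_j$, such that*
$$\Pr\big(\Pi=\pi\mid Y=y,\ S_j=(s_h)_h\big)=\prod_{h\in\mathcal H}f_h(y,\pi,s_h).$$

**(b)** *Suppose that $o\notin\mathcal V_j$, and fix all randomness other than $X_j$. Then at most $2^{b|U_j|}$ values of $X_j$ lead to success.*

**(c)** *There is an index $j$ with $o\notin\mathcal V_j$ and $I(S_j;\Pi\mid Y)\le3Kbk/n$.*

*Proof.* (a) Fix $y$ and $\pi$. Replay the algorithm with the hubs' messages replaced by those listed in $\pi$. Agents outside $\mathcal H$ never receive over an uplink, so their views and messages in the replay depend only on $(y,\pi)$. The view of hub $h$ depends only on $(y,\pi)$ and $S_{1h},\dots,S_{nh}$.

By induction over the slots, $\Pi=\pi$ holds exactly when each hub's replayed view prescribes its listed messages and the success bit is as listed. The last condition involves only the data and the view of one agent. The indicator of $\{\Pi=\pi\}$ is therefore a product of one factor for each hub. Averaging over the conditionally independent variables $S_{j'h}$ with $j'\ne j$ preserves this form.

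(b) The group $\mathcal V_j$ influences the other agents only through the messages indexed by $U_j$. As $X_j$ varies, the output of $o$ thus takes at most $2^{b|U_j|}$ values. Distinct values of $X_j$ give values of $x_o^\star$ at distance at least $g/(NR)\ge3\varepsilon$. Each output is consequently successful for at most one value of $X_j$.

(c) Part (b) shows that $k\ge1$. We have $H(\Pi)\le(Kbk+1)\ln2$, and at least $n-1\ge n/2$ groups avoid $o$. Now apply (4). $\square$

For the rest of this section, fix $j$ as in part (c). Put $I=I(S_j;\Pi\mid Y)$ and $r=|\mathcal V_j|k\le2gk$.

### 4.2. Proof of Theorem 1

Suppose that $k<K^{-1/(s+1)}/(32g\beta)$, so that $\beta r\le K^{-1/(s+1)}/16$. Call $y$ *good* if, for every hub, at most $s$ of its downlink bits to $\mathcal V_j$ equal $1$ during the $k$ slots. A union bound gives

$$\Pr(Y\text{ is not good})\le K(\beta r)^{s+1}\le1/16.$$

An uplink whose downlink works fails with conditional probability at least $\delta$. An uplink whose downlink fails works with conditional probability at most $\beta/(1-\beta)\le2\beta$. Hence, for good $y$ and every hub $h$,

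$$\Pr(S_{jh}=0\mid Y=y)\ge\delta^s(1-2\beta r)\ge\delta^s/2. \tag{6}$$

Fix a good $y$. Let $P$ be the law of $\Pi$ given $Y=y$. Let $P_A$ be its law when, in addition, $S_{jh}=0$ for all $h\in A$. By Lemma 2(a), these laws satisfy the hypothesis of Lemma 1, with
$$r_h(\pi)=\frac{f_h(y,\pi,0)}{\mathbb E[f_h(y,\pi,S_{jh})\mid Y=y]}$$
on the support of $P$. By (6),
$$I(S_{jh};\Pi\mid Y=y)\ge\tfrac12\delta^s\,\mathrm{KL}(P_{\{h\}}\|P).$$
Combining this with Lemma 1, (2) and (4) yields

$$\mathrm{TV}(P,P_{\mathcal H})^2\le4\sum_h\mathrm{KL}(P_{\{h\}}\|P)\le8\delta^{-s}\,I(S_j;\Pi\mid Y=y). \tag{7}$$

Now run the algorithm with $Y$ drawn as before and with $S_j$ forced to zero. Then $U_j$ is empty, so Lemma 2(b) bounds the success probability by $2^{-D}\le1/16$. The original success probability is at least $1/2$, and success is recorded in $\Pi$. Averaging (7) with Jensen's inequality gives

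$$\frac12\le\frac1{16}+\frac1{16}+\sqrt{8\delta^{-s}I}\le\frac18+\sqrt{\frac{24Kbk}{\delta^sn}}.$$

Thus $k\ge\delta^sn/(200Kb)$. Lemma 2(b) was used only with $U_j$ empty, so only the message length of the hubs matters. $\square$

### 4.3. Aligning the losses

In a long run, a hub hears each of its neighbors many times, and (6) becomes useless. We instead change the dependence between the hubs, so that they mostly receive packets from one common small set. Each hub's own law is preserved.

Let $\nu=\mathrm{Bern}(\beta)^{\otimes r}$ and $\eta=\beta/K$. Define a reference law $\mathsf Q$ for vectors $Z,S_1,\dots,S_K\in\{0,1\}^r$ as follows. The $r$ coordinates are independent, and $Z_e\sim\mathrm{Bern}(2\beta)$. Given $Z_e$, the bits $S_{h,e}$ are independent, with mean $1/2$ if $Z_e=1$ and mean $\eta$ otherwise. In particular,

$$\mathsf Q(S_{h,e}=1\text{ for some }h)\le3\beta. \tag{8}$$

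**Lemma 3** *For any distributions $\mu_1,\dots,\mu_K$ on $\{0,1\}^r$, there is a law $\mathsf C$ of $(Z,S_1,\dots,S_K)$ under which $S_h\sim\mu_h$ for every $h$ and*

$$\mathrm{KL}(\mathsf C\|\mathsf Q)\le\beta r+(8+\ln K)\sum_h\mathrm{KL}(\mu_h\|\nu).$$

*Proof.* Generate the coordinates in order. At coordinate $e$, draw a fresh $Z_e\sim\mathrm{Bern}(2\beta)$. For hub $h$, let $p$ be the $\mu_h$-probability that $S_{h,e}=1$ given its earlier bits. Independently for each hub, set $S_{h,e}=1$ with probability

$$p_1=\min\Big\{1,\frac p{2\beta}\Big\}\ \text{ if }Z_e=1,\qquad p_0=\frac{(p-2\beta)_+}{1-2\beta}\ \text{ if }Z_e=0.$$

Since $2\beta p_1+(1-2\beta)p_0=p$, the vector $S_h$ has law $\mu_h$.

Let $d$ denote binary relative entropy. By the chain rule, $\mathrm{KL}(\mathsf C\|\mathsf Q)$ is the sum over $(h,e)$ of the expectation of
$$\kappa(p)=2\beta\,d(p_1\|\tfrac12)+(1-2\beta)\,d(p_0\|\eta).$$
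Likewise, $\mathrm{KL}(\mu_h\|\nu)$ is the sum over $e$ of the expectation of $d(p\|\beta)$. It therefore suffices to prove

$$\kappa(p)\le\eta+(8+\ln K)\,d(p\|\beta). \tag{9}$$

Put $x=p/\beta$ and $\psi(x)=x\ln x-x+1$. The inequality $(1-p)\ln\frac{1-p}{1-\beta}\ge\beta-p$ gives $d(p\|\beta)\ge\beta\psi(x)$. We also have $-(1-2\beta)\ln(1-\eta)\le\eta$.

Suppose that $x\le2$. Then $p_0=0$ and $d(p_1\|\frac12)\le(x-1)^2$. Since $\psi''\ge1/2$ on $(0,2]$, we have $\psi(x)\ge(x-1)^2/4$. Hence $\kappa(p)\le8\beta\psi(x)+\eta$.

Suppose that $x>2$. Then $p_1=1$ and $p_0\le p$. Using $d(p_0\|\eta)\le p_0\ln(p_0/\eta)-\ln(1-\eta)$, we obtain
$$\kappa(p)\le2\beta\ln2+\beta(x-2)(\ln x+\ln K)+\eta.$$
Here $2\ln2\le4\psi(2)\le4\psi(x)$. The tangent of slope one to the convex function $\psi$ gives $x-2\le\psi(x)$. Finally,
$$(x-2)\ln x=\psi(x)+x-1-2\ln x\le\psi(x)+x-2\le2\psi(x).$$
Thus $\kappa(p)\le(6+\ln K)\beta\psi(x)+\eta$, which completes the proof of (9). $\square$

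### 4.4. Proof of Theorem 2

For every group member $v$ and hub $h$, write the uplink bit as a product of independent $\mathrm{Bern}(\beta)$ and $\mathrm{Bern}(\gamma_{vh}/\beta)$ bits, with $\gamma_{vh}=0$ on non-edges. Place the second factors in $Y$, and regard the first factors as the uplink bits. Lemma 2 holds unchanged, and we choose $j$ accordingly. Each $S_{jh}$ now has law $\nu$, independently of $Y$.

By Lemma 2(a), the law of $S_j$ given $(Y,\Pi)=(y,\pi)$ is a product $\prod_h\mu_h$, and

$$\frac{\prod_hf_h(y,\pi,s_h)}{\Pr(\pi\mid y)}=\prod_h\frac{\mu_h(s_h)}{\nu(s_h)},\qquad I=\mathbb E\sum_h\mathrm{KL}(\mu_h\|\nu). \tag{10}$$

We compare two laws of $(Y,\Pi,Z,S_j)$.

- Under $\mathbb P'$, the pair $(Y,\Pi)$ has its original law. Given this pair, $(Z,S_j)$ has the law $\mathsf C$ that Lemma 3 provides for the posteriors $\mu_h$.
- Under $\mathbb Q'$, the pair $(Z,S_j)$ has law $\mathsf Q$ and is independent of all other randomness, whose law is unchanged. Then $\Pi$ is obtained by running the algorithm.

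Under $\mathbb P'$, every $\mu_h(S_{jh})$ is almost surely positive. By (10),

$$\ln\frac{d\mathbb P'}{d\mathbb Q'}=\ln\frac{\mathsf C(Z,S_j)}{\mathsf Q(Z,S_j)}-\sum_h\ln\frac{\mu_h(S_{jh})}{\nu(S_{jh})}.$$

The expectation of the last sum depends only on the individual laws $\mu_h$, so it equals $I$. Lemmas 3 and 2(c) now give

$$\mathrm{KL}(\mathbb P'\|\mathbb Q')\le\beta r+(7+\ln K)\,\frac{3Kbk}n. \tag{11}$$

Let $u=\lceil D/(2b)\rceil$. If $\beta r>u/1000$, then $k>u/(2000g\beta)$. Suppose instead that $\beta r\le u/1000$. By (8) and the independence of the coordinates,

$$\mathbb Q'(|U_j|\ge u)\le\binom ru(3\beta)^u\le\Big(\frac{3\mathrm e\beta r}u\Big)^u\le2^{-6u}.$$

If $|U_j|<u$, then $b|U_j|<D/2$, and Lemma 2(b) bounds the conditional success probability by $2^{-D/2}$. Moreover $D/2\ge4u$. This follows from $D\ge8$ when $u=1$, and from $D/2>b(u-1)$ and $b\ge8$ otherwise. Consequently,
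$$\mathbb Q'(\text{success})\le2^{-6u}+2^{-4u}\le2^{-3u}.$$

Since $\mathbb P'(\text{success})\ge1/2$, inequality (3) gives
$$\mathrm{KL}(\mathbb P'\|\mathbb Q')\ge(\tfrac32u-1)\ln2\ge u/3.$$
Comparison with (11) yields
$$k\ge\frac{un}{12(7+\ln K)Kb}.$$
By (5), $u\ge\frac14\lceil(M/b)\log_2(g/(\varepsilon N))\rceil$. The theorem follows in both cases. $\square$

## 5. MATCHING ALGORITHMS ON TWO-TIER NETWORKS

A *two-tier network* consists of $K$ hubs and $n\ge2$ sources, so that $N=K+n$. All agents are always ON, and the hubs are pairwise joined by perfect links. Every source is joined to every hub by a link with success probability $\beta\le1/4$ and one-sided fraction $\delta$. There are no other links. Assumption 1 holds with $g=1$.

Let $k^\star$ be the least number of slots in which some algorithm, for all data, brings the outputs of *all* agents within $\varepsilon$ of the solution of (1) with probability at least $1/2$. Define

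$$m=\Big\lceil\frac Mb\log_2\frac1\varepsilon\Big\rceil,\qquad T=1+\frac1{K\beta},\qquad \sigma=\min\Big\{\frac1\beta,\frac n{Kb}\Big\},\qquad \ell=\ln(Nm).$$

Here $m$ is the number of packets needed to describe one vector. Flooding one packet takes $O(T\log N)$ slots with high probability.

**Theorem 3** *Consider a two-tier network with $b\ge8\log_2N$ and $\varepsilon\le(30N)^{-2}$.*

**(a)** *For every $\delta$, we have $c\,mT\le k^\star\le C\,m(T+\sigma)\ell^2$.*

**(b)** *If $\delta\le c/(Nm\ell)$, and in particular if $\delta=0$, then $k^\star\le C\,mT\ell$.*

**(c)** *If the two directions are independent, then $k^\star\ge c\,m(T+\sigma)/\ell$.*

*Proof.* We begin with the lower bounds. Use the setup of Section 4.1 with $g=1$ and with a hub as the agent $o$. Since $\log_2(1/(\varepsilon N))\ge\frac12\log_2(1/\varepsilon)$, the integer $u=\lceil D/(2b)\rceil$ is at least $m/8$. Lemma 2(b) and Markov's inequality give
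$$\frac12\le2^{-D/2}+\frac{\mathbb E|U_j|}u\le\frac1{16}+\frac{k\min\{1,K\beta\}}u.$$
Hence $k^\star\ge c\,mT$. Together with Theorem 2, this proves (c).

For the upper bounds, each agent rounds $\lceil1/\varepsilon\rceil a_i$ to an integer vector. It packs the coordinates into one integer, using fields of $O(\log(1/\varepsilon))$ bits that are wide enough for a sum of $N$ terms. It then cuts this integer into $O(m)$ digits of $\lfloor b/2\rfloor$ bits. The sum of any one digit over all agents is less than $2^b$, and these digit sums determine every $x_i^\star$ to accuracy $\varepsilon$ at agent $i$. It thus suffices to perform $O(m)$ summations modulo $2^b$.

Let $\lambda=\lceil C\ell\rceil$ with $C$ large. In each summation, the hubs first collect the sources' digits so that each digit is counted exactly once. They add their own digits and exchange their totals in one slot. They then repeat the result for $\lceil T\lambda\rceil$ slots, which a given source misses with probability at most $\mathrm e^{-\lambda}$. It remains to describe the collection step.

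---

**Algorithm 1** Collection under symmetric failures

1. Select $K'=\min\{K,\lfloor1/\beta\rfloor\}$ hubs, which transmit in every slot. Each source sets its residual $w$ to its digit.
2. In each slot, every source broadcasts $w$, and every selected hub adds up the residuals that it receives.
3. A source that hears exactly $d$ selected hubs replaces $w$ by $(1-d)w$.

---

Unless a one-sided failure occurs, the sum of all residuals and hub totals is invariant. A residual vanishes permanently once $d=1$. In each slot this has probability $K'\beta(1-\beta)^{K'-1}\ge c/T$. After $O(T\lambda)$ slots, all residuals therefore vanish except with probability $N\mathrm e^{-\lambda}$.

The expected number of one-sided failures on the selected links is $2\beta\delta K'n$ per slot. Since $K'\beta T\le2$, it is $O(\delta Nm\ell)$ over all summations. Under the hypothesis of (b), this is at most $1/4$. A union bound proves (b).

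For arbitrary $\delta$, the sources can repeat their digits for $\lceil\lambda/\beta\rceil$ slots. One fixed hub then hears all of them, except with probability $N\mathrm e^{-\lambda}$. This proves (a) when $\sigma=1/\beta$. It also does so when $K\le2\lambda$, because then $1/\beta\le2\lambda T$. In the remaining case we use the following method.

---

**Algorithm 2** Collection without acknowledgments

1. Set $\theta=\lambda/K<1/2$. Each source repeats its digit for $\lceil2\theta/\beta\rceil$ slots.
2. Each hub discards received sources independently at random, so that it retains each source with overall probability $\theta$.
3. Each hub broadcasts the list of sources that it retained. Each source is counted by the first hub that lists it.

---

Step 1 takes $O(T\lambda)$ slots. Step 2 is possible because $1-\mathrm e^{-2\theta}\ge\theta$. A source is retained by no hub with probability at most $\mathrm e^{-\lambda}$. By the Chernoff bound, a list has more than $6\theta n+\lambda$ entries with probability at most $2^{-\lambda}$. Step 3 can therefore be allotted $O(\lambda+\lambda^2n/(Kb))$ slots. A union bound over all agents and summations proves (a). $\square$

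The experiments in [1] show iteration counts roughly proportional to the inverse of the link success probability. When $n\ge Kb/\beta$ and the directions are independent, Theorem 3 shows that this factor $1/\beta$ is unavoidable up to logarithms. With symmetric failures it can be reduced to $1+1/(K\beta)$.

**Corollary 1** *Let $M=1$, $\varepsilon=N^{-3}$ and $b=\lceil8\log_2N\rceil$, with $N$ large. Consider the two-tier networks with $\beta=1/K$ and $4\le K\le N/2$, all of which flood in $O(\log N)$ slots.*

**(a)** *If $\delta\le c/(N\log N)$, then $k^\star=O(\log N)$ on all these networks.*

**(b)** *If $0<\delta<1$ and $K=\lceil\sqrt{N/b}\,\rceil$, then*
$$c\,K\exp\Big(-\sqrt{\ln K\,\ln(1/\delta)}\Big)\le k^\star\le C\,K\ln^2N.$$
*In particular, $k^\star=N^{1/2+o(1)}$ for every fixed $\delta\in(0,1)$.*

**(c)** *If $\delta=N^{-a}$ with fixed $a\in(0,1)$ and $K=\lceil(\delta N/b)^{2/3}\rceil$, then $k^\star\ge N^{(1-a)/3-o(1)}$.*

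*Proof.* Here $m=1$ and $T=2$, so Theorem 3 gives the upper bounds. For (b), note that $n/(Kb)\ge cK$. Apply Theorem 1 with $s=\lfloor\sqrt{\ln K/\ln(1/\delta)}\rfloor$. Both $K^{-1/(s+1)}$ and $\delta^s$ are then at least $\exp(-\sqrt{\ln K\ln(1/\delta)})$. For (c), take $s=1$. Both terms in Theorem 1 are then at least $c(\delta N/b)^{1/3}$. $\square$

**Remark (accuracy).** On the network in (b) with fixed $\delta$, the polynomial delay begins at accuracy about $N^{-1/2}$. For $\varepsilon=N^{-1/2-a}$ with fixed $0<a\le1/2$, form groups of $g=\lceil768\varepsilon N\rceil$ sources. Theorem 1, with the same $s$, gives $k^\star\ge N^{a-o(1)}$.

For $\varepsilon=N^{-1/2}$, on the other hand, $O(\log N)$ slots suffice. Each source rounds its value to a multiple of $1/N$ and repeats it for 32 slots. The hubs add everything that they hear and divide by 32. This estimates the sum of the rounded source values without bias and with variance at most $N/32$, so Chebyshev's inequality gives the required accuracy for the average.

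## 6. CONCLUSIONS

We have shown that agreement on link failures can be worth an exponential factor in running time. On two-tier networks with short broadcast messages, any fixed rate of one-sided failures can raise the time needed for an accurate solution of a quadratic instance of $(\mathsf P)$ from $O(\log N)$ to $N^{1/2+o(1)}$. With independent directions, the loss recurs for every packet of precision, and the bounds on these networks match up to logarithmic factors.

The proofs require a separator whose total transmission rate is small. They give no comparable bound on the complete graph, or when a hub may send a separate $b$-bit message to each neighbor in every slot. We also leave open whether Theorem 2 extends to correlated directions.
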